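# Can a descendant pass for a parent? Exact identifiability of direct causes under additive noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Schur, Saengkyongam and Peters identify the parents of an additive-noise target by assuming that no set containing a descendant has an independent regression residual. They justify this for almost all parameters of certain finite-dimensional families, and leave open whether it holds even when every variable has additive noise. We answer this question through a nonlinear Darmois–Skitovich theorem. For a light-tailed target, a descendant with regular additive noise can contribute to such a regression only if some descendant has Gaussian noise and enters the regression affinely. The theorem holds for all measurable mechanisms and arbitrary hidden mediators and confounders, with no exceptional parameter set. It fails for exponential tails, and the Gaussian exception occurs even in globally identifiable nonlinear models. If the target's mechanism is nonlinear in each parent, a bound on the peaks of the descendants' conditional densities can replace their additive noise. Under these conditions the parents are identifiable without faithfulness and without subset search. Given a numerical peak bound, quadratically many fits yield a set that excludes all descendants with prescribed probability at every sample size and eventually contains all parents.

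## 1 Introduction and Related Work

Causal discovery with additive noise models (ANMs) treats an independent residual as evidence that the regressors are causes. Schur, Saengkyongam and Peters [18] turn this into a local method, Independent Risk Minimization (`IndRM`), which searches for the best-predicting set with an independent residual. Its correctness rests on a *no-backward condition*: no such set contains a descendant of the target $Y$. They prove the condition generically in analytic parametric families that contain a witness. They also point out that it is not a known consequence of a global ANM. The difficulty is that a candidate set omits variables, and marginalizing over them destroys the additive structure on which classical proofs rely.

This paper determines when the condition holds. Suppose that $Y=m(X)+N$ with $N$ independent of $X$. Reweighting by $e^{tY}$ multiplies the density of $X$ by a constant times $e^{tm(x)}$. Unless $m$ is affine, this creates arbitrarily sharp concave bends in the log-density as $t\to+\infty$ or $t\to-\infty$. If $X$ is a descendant of $Y$, the reweighting leaves its mechanism unchanged, and the noise in that mechanism prevents such bends. The argument uses inequalities that are preserved under marginalization.

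Classical identifiability results assume a structural model throughout the graph. LiNGAM [19] rests on the Darmois–Skitovich theorem [8], which concerns linear forms in independent variables. The nonlinear theory [6, 14, 21] compares smooth, fully observed models through a differential equation. Extensions to hidden variables treat chains of mediators [3], a scalar confounder with low noise [7], correlated Gaussian errors with sublinear mechanisms [12], or additively separable mechanisms under a residual-faithfulness assumption [15]. Bodik and Chavez-Demoulin [1] study restrictions on the target's mechanism and intersect the plausible parent sets. We allow arbitrary mechanisms for all hidden variables and all non-descendants other than $Y$, and identify the whole parent set.

Error control for causal conclusions is available with several environments [13], in linear models [17], and for orderings in fully observed ANMs [20]. Our guarantee uses one observational sample and permits nonlinear hidden confounding. In exchange, it needs a numerical regularity bound.

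Several ingredients are borrowed. Successive removal of sinks is used in `RESIT` [14]. Log-density curvature and Fisher information are used to order fully observed ANMs in [9, 16]. The preservation of log-convexity under mixing is classical; see [5] for its use with Gaussian smoothing. Recognizing a Gaussian law from a zero-free transform goes back to Cramér's theorem [8].

**Contributions.**

1. We prove a rigidity theorem for backward additive-noise representations (Theorem 3.1). It gives the no-backward condition for non-Gaussian ANMs with a light-tailed target and regular noise (Theorem 3.2). Global identifiability alone does not give it (Example 2).
2. We identify $\mathrm{PA}(Y)$ for every member of three nonparametric model classes, without faithfulness or subset search (Theorem 3.3). The result extends to post-nonlinear targets.
3. We give an estimator with finite-sample error control (Theorem 4.2). Its signal strength depends only on the law of $(Y,\mathrm{PA}(Y))$ and the regularity bound.

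## 2 SCM with Tame Descendants

We write $\mathrm{Desc}(Y)$ and $\mathrm{An}(Y)$ for the strict descendants and ancestors of $Y$. Sets of variables are also read as random vectors.

**Setting 1.** *Consider an acyclic structural causal model (SCM) with finitely many real-valued variables and jointly independent noises, in which*
$$Y:=f(\mathrm{PA}(Y))+\epsilon,\qquad \mathbb E\epsilon=0,\qquad \mathbb EY^2<\infty .$$
*Besides $Y$, a set $O\supseteq\mathrm{PA}(Y)$ of $d$ variables is observed, and $(Y,O)$ has a Lebesgue density. No parent is redundant: for $X\in\mathrm{PA}(Y)$, the variable $f(\mathrm{PA}(Y))$ is not almost surely a function of $O\setminus(\mathrm{Desc}(Y)\cup\{X\})$.*

Non-redundancy is weaker than the faithfulness assumed in [18]. It holds, for instance, if the observed non-descendants have a positive density and $f$ depends on each argument.

For $S\subseteq O$, let $m_S(S)=\mathbb E[Y\mid S]$, $r_S=Y-m_S(S)$ and $R(S)=\mathbb Er_S^2$. Let $\mathcal R=\{S:r_S\perp\!\!\!\perp S\}$, which contains $\mathrm{PA}(Y)$. An `IndRM`-set is a set of least cardinality among the minimizers of $R$ on $\mathcal R$. The no-backward condition [18, Assumption 1] says that no member of $\mathcal R$ meets $\mathrm{Desc}(Y)$.

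If $S$ contains no descendant, then $\epsilon\perp\!\!\!\perp(S,\mathrm{PA}(Y))$. As in [18, Lemma 3.2], this gives
$$R(S)=\mathbb E\epsilon^2+\mathbb E\,\mathrm{Var}\{f(\mathrm{PA}(Y))\mid S\}\ge\mathbb E\epsilon^2,\quad\text{with equality iff }\mathrm{PA}(Y)\subseteq S.\tag{1}$$

A variable $N$ is *light-tailed* if $M_N(t)=\mathbb Ee^{tN}<\infty$ for all real $t$. It *has a Gaussian component* if its law is the convolution of a non-degenerate Gaussian law with another law. A function $m(X,W)$ is *affine in $X$* if it equals $a(W)X+b(W)$ almost surely. It *ignores $X$* if we can take $a=0$.

Some restriction on the descendants is unavoidable, since every joint law can be generated with $Y$ as a root. Ours limits the peaks of their conditional densities.

**Definition 2.1** (Tameness). *A family of densities on $\mathbb R$ is* tame *if, for every $\delta\in(0,\frac12)$, there is a finite measurable function $C_\delta$ such that each member $k$ satisfies*
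$$k(x)\le C_\delta(x,h)\Big\{k(x-h)^{\frac12+\delta}k(x+h)^{\frac12-\delta}+k(x-h)^{\frac12-\delta}k(x+h)^{\frac12+\delta}\Big\}\tag{2}$$
*for almost all $(x,h)\in\mathbb R\times(0,1)$. For $\kappa\ge1$, it is* $\kappa$-tame *if each member satisfies the stronger inequality*
$$k(x)\le\kappa\sqrt{k(x-h)k(x+h)}.\tag{3}$$

A conditional law is tame if it has jointly measurable densities that form a tame family. A variable has a *tame mechanism* if its conditional law given its parents is tame. It has *tame additive noise* if $D:=g(\mathrm{PA}(D))+\eta$, with $g$ measurable, and the translates of the density of $\eta$ form a tame family.

Inequality (3) holds with $\kappa=e^{c/2}$ if $\log k(x)+cx^2/2$ is convex, and with $\kappa=e^c$ if $\log k$ is $c$-Lipschitz. This covers Gaussian, Laplace, logistic and Student noise, including input-dependent scales bounded away from zero. By the next lemma, it also covers any mechanism followed by an independent Gaussian perturbation. The weaker condition (2) admits noise densities proportional to $e^{-|x|^a}$ for all $a>0$, since their logarithms have second differences that are negligible against the first differences at infinity. No smoothness in the inputs of a mechanism is required.

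**Lemma 2.2** (Marginalization). *Inequalities (2) and (3) are preserved, with the same constants, when the family is integrated against a positive $\sigma$-finite measure. Consequently:*

- *(i) if the law of $X$ given $Z$ is tame, so is its law given any subvector of $Z$;*
- *(ii) if $D$ has a tame mechanism, its law given any collection of its non-descendants is tame.*

*Both statements also hold for $\kappa$-tameness.*

*Proof.* By Fubini's theorem, for almost every $(x,h)$ the inequality holds for almost every member of the family. Integrate it and apply Hölder's inequality to each product. Statement (i) follows because the coarser conditional law is a mixture of the finer ones. Statement (ii) follows from (i) and the local Markov property. □

## 3 Identifiability

The central result involves no graph. The dependence among $U$, $W$ and $Y$ below is unrestricted, which is what allows arbitrary hidden variables.

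**Theorem 3.1** (Nonlinear Darmois–Skitovich theorem). *Let $X$ be real-valued, $W$ a random vector and $m$ measurable. Suppose that*
$$Y=m(X,W)+N,\qquad N\perp\!\!\!\perp(X,W),$$
*where $N$ is light-tailed and $\mathbb EY^2<\infty$.*

- *(a) If the law of $X$ given $(Y,W)$ is tame, then $m$ is affine in $X$.*

*In (b) and (c), suppose that $X=U+\eta$ with $\eta\perp\!\!\!\perp(U,W,Y)$.*

- *(b) If $\eta$ has a density with tame translates, then either $m$ ignores $X$, or all of the following hold: $\eta$ is Gaussian, $m$ is affine in $X$, and $N$ has a Gaussian component.*
- *(c) If $Y$ is bounded and the characteristic function of $\eta$ is nonzero on a dense set, then $m(X,W)$ is almost surely a function of $(U,W)$.*

The proof is in Appendix A.1. Part (c) needs no tameness and applies to every bounded noise $\eta$. We now return to the question of [18].

**Theorem 3.2** (No backward ANM). *Assume Setting 1 and let $Y$ be light-tailed.*

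- *(a) Suppose that the observed descendants of $Y$ have tame mechanisms. If $S\in\mathcal R$ contains a descendant of $Y$, then $m_S$ is affine in at least one such descendant.*
- *(b) Suppose that they have tame additive noise, and that either none of these noises is Gaussian or $Y$ has no Gaussian component. Then every $S\in\mathcal R$ satisfies*
$$m_S(S)=m_{S'}(S')\quad\text{almost surely},\qquad S'=S\setminus\mathrm{Desc}(Y).$$
*In particular, $\mathrm{PA}(Y)$ is the unique `IndRM`-set. If the SCM is faithful, the no-backward condition holds.*

*Proof.* Let $S\in\mathcal R$. The residual $r_S$ is an independent summand of $Y$. It is therefore light-tailed, and any Gaussian component of $r_S$ is also one of $Y$. Let $D$ be the last member of $S\cap\mathrm{Desc}(Y)$ in a topological order, and put $W=S\setminus\{D\}$. Then $(Y,W)$ contains no descendant of $D$. Lemma 2.2 and Theorem 3.1(a) give (a).

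For (b), write $D=U+\eta$ with $U=g(\mathrm{PA}(D))$, so that $\eta\perp\!\!\!\perp(U,W,Y)$. By Theorem 3.1(b), $m_S$ ignores $D$. Hence $r_W=r_S$ and $W\in\mathcal R$. Repeating this step removes all descendants and proves the identity. By (1), $R(S)=R(S')\ge\mathbb E\epsilon^2$, with equality only if $\mathrm{PA}(Y)\subseteq S$. Thus $\mathrm{PA}(Y)$ is the unique `IndRM`-set.

Finally, $Y=m_{S'}(S')+r_S$ with $r_S\perp\!\!\!\perp S$ implies $Y\perp\!\!\!\perp S\setminus S'\mid S'$. Every directed path starting at $Y$ is open given $S'$. Faithfulness therefore forces $S=S'$. □

If *all* variables in $O$ have tame non-Gaussian additive noise, the same induction removes every non-ancestor of $Y$. That induction uses neither the mechanism of $Y$ nor the observability of its parents. In this class, a regression with an independent light-tailed residual therefore depends only on ancestors of $Y$, even under hidden confounding of $Y$.

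### 3.1 Identification without subset search

Theorem 3.1 can also be applied to the true mechanism of $Y$. There it shows that a parent cannot look like a sink. We consider three classes of SCMs within Setting 1.

- **(A) Nonlinear target.** The noise $\epsilon$ is light-tailed, and $f$ is affine in none of the parents. The observed descendants have tame mechanisms.
- **(B) Non-Gaussian descendants.** The noise $\epsilon$ is light-tailed. The observed descendants have tame non-Gaussian additive noise.
- **(C) Bounded target.** The target is bounded, $f$ is continuously differentiable, and each partial derivative of $f$ is nonzero with positive probability. Each observed descendant has additive noise with a density and with a characteristic function that is nonzero on a dense set.

Classes (A) and (B) restrict the tails of $\epsilon$ only. Class (A) contains Example 1 of [18], on which `IndRM` fails.

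Fix one of the classes, and let $X\in T\subseteq O$. For class (A), call $X$ *removable from $T$* if its law given $(Y,T\setminus\{X\})$ is tame. For (B) and (C), call it removable if, possibly on an enlarged probability space,
$$X=U+\eta,\qquad\eta\perp\!\!\!\perp(U,Y,T\setminus\{X\}),$$
where $\eta$ has a law that the class allows for descendant noise. Removability is a property of the observed law.

**Theorem 3.3** (Exact identifiability). *Assume Setting 1 and one of (A), (B), (C). Start from $T=O$ and delete removable variables one at a time, in any order, until none is left. The final set $T^*$ satisfies*
$$\mathrm{PA}(Y)\subseteq T^*\subseteq O\setminus\mathrm{Desc}(Y),\qquad \mathrm{PA}(Y)=\{X\in T^*:R(T^*\setminus\{X\})>R(T^*)\}.$$
*Hence any two SCMs in the same class with the same observed law have the same parent set. It is found with at most $d(d+1)/2$ removability checks and $d+1$ regressions.*

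*Proof.* If $T$ contains descendants of $Y$, the last of them in a topological order is removable. So $T^*$ contains no descendant.

Suppose that a parent is deleted, and let $X$ be the first. At that time $T\supseteq\mathrm{PA}(Y)$. Removability passes to subsets containing $X$, by Lemma 2.2 in class (A) and by definition otherwise. Thus $X$ is removable from $\mathrm{PA}(Y)$. Apply Theorem 3.1 with $m=f$, $N=\epsilon$ and $W=\mathrm{PA}(Y)\setminus\{X\}$.

In class (A), $f$ would be affine in $X$. In class (B), it would ignore $X$, making $X$ redundant. In class (C), for almost every $(u,w)$ the atomless law of $u+\eta$ would be carried by one level set of $f(\cdot,w)$. The derivative vanishes at each non-isolated point of a level set, and there are only countably many isolated points. So $\partial f/\partial X=0$ almost surely. Each case is a contradiction.

The formula for $\mathrm{PA}(Y)$ now follows from (1). □

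Removability is unchanged if $Y$ is replaced by $g(Y)$ for an unknown measurable injection $g$. The parents are then the $X\in T^*$ with $g(Y)\not\perp\!\!\!\perp X\mid T^*\setminus\{X\}$. Theorem 3.3 thus also covers post-nonlinear targets, an extension proposed in [18].

### 3.2 Sharpness

The first two examples are verified in Appendix A.2.

**Example 1** (Exponential tails). *Let $X$ and $N$ be independent standard logistic variables and $Y=\sin X+N$. The same law arises from an SCM $Y\to U\to X$ in which $U$ is hidden and $X:=U+\eta$ has Laplace noise.*

Both SCMs meet all requirements of (A) and (B) except light tails. After rescaling $Y$, we have $\mathbb Ee^{c|Y|}<\infty$ for any prescribed $c$. No single exponential moment therefore suffices in Theorem 3.2 or in classes (A) and (B).

**Example 2** (Global identifiability does not imply the no-backward condition). *Let $Y,Z_1,Z_2,\eta$ be independent standard Gaussian variables, and set*
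$$D:=Y+Z_1\cos\Theta+Z_2\sin\Theta+\eta,\qquad\Theta=\tfrac\pi4+\lambda(Y+Z_1^2+Z_2^2).$$
*For small $\lambda\ne0$, this is a faithful, fully observed ANM over $(Y,Z_1,Z_2,D)$ in the identifiable nonlinear Gaussian class of [14, Corollary 31]. Nevertheless $\{D\}\in\mathcal R$ and $R(\{D\})=2/3<1=R(\mathrm{PA}(Y))$.*

**Example 3** (Regularity cannot be omitted). *If $Y,\eta$ are independent standard Gaussian and $D=(Y+\eta)^3$, then $Y-D^{1/3}/2\perp\!\!\!\perp D$. Additive noise alone is not enough either. Let $Y=B+N$ with $B$ Bernoulli and $N$ independent Gaussian, and regard $B$ as a hidden child of $Y$. If $D=3B+\eta$ with $\eta$ independent and uniform on $(0,1)$, then $Y-\mathbf 1\{D>2\}\perp\!\!\!\perp D$.*

## 4 Peeling with Error Control

For a given $\kappa$, inequality (3) is equivalent to a family of linear moment inequalities. These can be tested without estimating a density or a regression function.

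### 4.1 Algorithm

Fix $X\in T\subseteq O$. Write $Z=(Y,T)$, and let $e$ be the coordinate vector of $X$. A *certificate* is a triple $\omega=(w_0,w_+,w_-)$ of measurable $[0,1]$-valued functions of $(z,h)$ satisfying $\kappa^2w_0^2\le4w_+w_-$. Its score is
$$\xi_\omega(z,h)=w_0(z,h)-w_+(z+he,h)-w_-(z-he,h)\in[-2,1].$$
Let $\mu(\omega)=\mathbb E\,\xi_\omega(Z,H)$, where $H$ is uniform on $(0,1)$ and independent of $Z$. A *box certificate* is a constant certificate multiplied by the indicator of an axis-parallel box, possibly unbounded.

**Lemma 4.1.** *If the law of $X$ given $(Y,T\setminus\{X\})$ is $\kappa$-tame, then $\mu(\omega)\le0$ for every certificate. If it is not, some box certificate has $\mu(\omega)>0$.*

Take two independent i.i.d. samples $\mathcal I_1,\mathcal I_2$ of size $n$, and attach an independent copy of $H$ to each observation. A *learner* is any rule that produces a certificate $\hat\omega_{X,T}$ from $\mathcal I_1$. Given $\alpha\in(0,1)$, put
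$$\tau=3\sqrt{\frac{d\log2+\log(1/\alpha)}{2n}}.$$

1. Set $T=O$.
2. For each $X\in T$, fit $\hat\omega_{X,T}$ on $\mathcal I_1$ and compute its mean score $\hat\mu_{X,T}$ on $\mathcal I_2$.
3. If some $\hat\mu_{X,T}\le\tau$, delete one such $X$ and return to step 2. Otherwise output $\hat T=T$.

This takes at most $d(d+1)/2$ fits, whereas unrestricted `IndRM` takes $2^d$.

### 4.2 Validity and consistency

**Theorem 4.2.** *(a) Consider any acyclic SCM with independent noises in which $(Y,O)$ has a density. The mechanism of $Y$ is arbitrary, and its parents may be hidden. If the observed descendants have $\kappa$-tame mechanisms, then for every $n$ and every learner,*
$$\mathbb P\big(\hat T\cap\mathrm{Desc}(Y)=\emptyset\big)\ge1-\alpha.$$
*If all variables in $O$ have $\kappa$-tame mechanisms, then $\mathbb P(\hat T\subseteq\mathrm{An}(Y))\ge1-\alpha$.*

*(b) Assume Setting 1, with $\epsilon$ light-tailed and $f$ affine in no parent. There is a $\gamma>0$, depending only on $\kappa$ and the law of $(Y,\mathrm{PA}(Y))$, such that every pair $(X,T)$ with $X\in\mathrm{PA}(Y)\subseteq T$ has a box certificate with $\mu\ge2\gamma$. Suppose that, with probability at least $1-\beta$, the learner attains $\mu(\hat\omega_{X,T})\ge\gamma$ for all these pairs. If $\tau\le\gamma/2$, then*
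$$\mathbb P\big(\mathrm{PA}(Y)\subseteq\hat T\big)\ge1-\beta-d\,2^de^{-n\gamma^2/18}.$$

*(c) A learner that maximizes the mean score on $\mathcal I_1$ over box certificates, to within $1/n$, meets this requirement once $n\ge C\{d+\log(1/\beta)\}/\gamma^2$, where $C$ is universal.*

The proof is in Appendix A.3. Part (b) holds for every finite $\kappa$, so a conservative bound costs samples but does not affect consistency.

To recover the parents exactly, assume (a) and (b), take $\alpha=1/n$, and use the learner in (c). Let $\hat R$ estimate all risks with error $o_p(\lambda_n)$, where $\lambda_n\downarrow0$. Retain the $X\in\hat T$ with $\hat R(\hat T\setminus\{X\})-\hat R(\hat T)>\lambda_n$. By (1), the result equals $\mathrm{PA}(Y)$ with probability tending to one.

Some numerical bound is necessary for part (a). Given any density of $(Y,O)$, generate it with $Y$ as a root, and observe only independently Gaussian-perturbed copies of the variables in $O$. These copies are tame descendants. As the perturbation vanishes, the observed law converges in total variation to the given one. A procedure valid for all $\kappa$ at once must therefore return the empty set with probability at least $1-\alpha$ under every density.

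## 5 Discussion and Future Work

With a light-tailed target and tame additive noise in its descendants, `IndRM` can fail at the population level only through a Gaussian-noise descendant that enters the regression affinely. Nonlinearity of the target's mechanism restores identifiability in that case, and makes additive noise elsewhere unnecessary.

The finite-sample procedure covers class (A) with a known $\kappa$. Its evidence may lie far in the tails of $\epsilon$, so $\gamma$ can be very small when $f$ is nearly affine. We bound the number of fits, not the running time of each fit, and report no experiments. It remains open whether tameness in Theorem 3.1(b) can be weakened to positivity of the noise density.

## References

[1] J. Bodik and V. Chavez-Demoulin. Structural restrictions in local causal discovery: identifying direct causes of a target variable. *Biometrika*, 113(1), 2026.

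[2] P. Boeken, P. Forré, and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004.

[3] R. Cai, J. Qiao, K. Zhang, Z. Zhang, and Z. Hao. Causal discovery with cascade nonlinear additive noise models. *IJCAI*, 2019.

[4] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[5] R. Eldan and J. R. Lee. Regularization under diffusion and anticoncentration of the information content. *Duke Mathematical Journal*, 167, 2018.

[6] P. O. Hoyer, D. Janzing, J. M. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.

[7] D. Janzing, J. Peters, J. M. Mooij, and B. Schölkopf. Identifying confounders using additive noise models. *UAI*, 2009.

[8] A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[9] B. Kang, D. Lee, E. Song, and G. Park. Local Fisher information enables sparse causal discovery. arXiv:2610.04291, 2026.

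[10] S. Lauritzen. Total variation convergence preserves conditional independence. *Statistics & Probability Letters*, 2024.

[11] B. Ya. Levin. *Lectures on Entire Functions*. American Mathematical Society, 1996.

[12] C. Li, X. Shen, and W. Pan. Nonlinear causal discovery with confounders. *Journal of the American Statistical Association*, 119, 2024.

[13] J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *Journal of the Royal Statistical Society B*, 78, 2016.

[14] J. Peters, J. M. Mooij, D. Janzing, and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 15, 2014.

[15] T. Pham, T. N. Maeda, and S. Shimizu. Causal additive models with unobserved causal paths and backdoor paths. *AISTATS*, 2026.

[16] P. Rolland, V. Cevher, M. Kleindessner, C. Russell, D. Janzing, B. Schölkopf, and F. Locatello. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.

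[17] C. Schultheiss and P. Bühlmann. Ancestor regression in linear structural equation models. *Biometrika*, 110, 2023.

[18] F. Schur, S. Saengkyongam, and J. Peters. Who caused Y? Learning causal parents using Independent Risk Minimization. *NeurIPS*, 2026.

[19] S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

[20] Y. S. Wang, M. Kolar, and M. Drton. Confidence sets for causal orderings. arXiv:2305.14506.

[21] K. Zhang and A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

## A Proofs

### A.1 Proof of Theorem 3.1

Condition on $W=w$ and suppress $w$. For almost every $w$, the stated independences persist, $N$ and $\eta$ keep their laws, and $Y$ has a finite second moment.

**Part (a).** *Step 1: tilting.* Let $k_y$ be the density of $X$ given $Y=y$, and define
$$q_t(x)=\int k_y(x)e^{ty}\,P_Y(dy),\qquad p=q_0.$$
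By Lemma 2.2, each $q_t$ satisfies (2), with constants that do not depend on $t$. For almost every $x$ with $p(x)>0$, inequality (2) makes $p$ positive almost everywhere on $(x-1,x+1)$. Iterating, $p>0$ almost everywhere on $\mathbb R$.

For every Borel set $B$, independence of $N$ and $X$ gives
$$\int_Bq_t(x)\,dx=\mathbb E[e^{tY}\mathbf 1_B(X)]=M_N(t)\int_Be^{tm(x)}p(x)\,dx.$$
The right side is a $\sigma$-finite measure in $B$. Hence
$$q_t=M_N(t)\,e^{tm}p\quad\text{almost everywhere}.$$

*Step 2: large tilts.* Insert this identity into (2). The factor $M_N(t)$ cancels because the exponents in each product sum to one. For almost every $(x,h)$, the resulting inequality holds simultaneously for all integers $t$ and all rational $\delta$. Take logarithms, divide by $|t|$, and let $t\to+\infty$ and $t\to-\infty$. The two limits give
$$\Big|m(x)-\frac{m(x-h)+m(x+h)}2\Big|\le\delta\,|m(x+h)-m(x-h)|.$$
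Letting $\delta\downarrow0$, we obtain
$$2m(x)=m(x-h)+m(x+h)\quad\text{for almost all }(x,h)\in\mathbb R\times(0,1).\tag{4}$$

*Step 3: solving (4).* Let $I$ be a bounded interval. Choose $K$ such that $\{|m|>K\}\cap(I+[-1,1])$ has Lebesgue measure less than one. For every $x\in I$, a positive-measure set of $h\in(0,1)$ satisfies both $|m(x-h)|\le K$ and $|m(x+h)|\le K$. By (4), $|m|\le K$ almost everywhere on $I$. Thus $m$ is locally integrable.

For smooth, compactly supported $\varphi$, equation (4) gives
$$\int m(x)\{\varphi(x+h)+\varphi(x-h)-2\varphi(x)\}\,dx=0$$
for almost every $h$. Dividing by $h^2$ and letting $h\downarrow0$ yields $\int m\varphi''=0$. So $m(x)=ax+b$ almost everywhere. The coefficients are determined by $\int_0^1m$ and $\int_1^2m$, and are therefore measurable in $w$.

**Part (b).** The law of $X$ given $(Y,W)$ is a mixture of translates of $\eta$, so part (a) applies. Suppose that $m$ does not ignore $X$, and fix a non-exceptional $w$ with $a\ne0$. Then $X=(Y-N-b)/a$ has a finite variance $v$. Put
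$$\zeta=-a\eta,\qquad V=Y-aU-b.$$
We have $N=V+\zeta$, $X=U-\zeta/a$ and $\zeta\perp\!\!\!\perp(U,V)$. Since $M_N=M_VM_\zeta$ on $\mathbb R$, both $V$ and $\zeta$ are light-tailed. All three transforms extend to entire functions.

*Step 1: $M_\zeta$ has no zeros.* For $s\in\mathbb C$ and $u\in\mathbb R$, computing $\mathbb Ee^{sN+iuX}$ in two ways gives
$$M_N(s)\,\mathbb Ee^{iuX}=\mathbb E[e^{sV+iuU}]\,M_\zeta(s-iu/a).$$
If $M_\zeta(z_0)=0$, then $M_N(z_0+iu/a)=0$ for all sufficiently small real $u$. This is impossible, since $M_N$ is entire and $M_N(0)=1$.

*Step 2: $M_\zeta$ has order at most two.* For real $s$, reweight the probability measure by
$$\frac{e^{sN}}{M_N(s)}=\frac{e^{sV}}{M_V(s)}\cdot\frac{e^{s\zeta}}{M_\zeta(s)}.$$
The left side shows that $X$ keeps its law. The right side shows that $U$ and $\zeta$ remain independent and that $\zeta$ has variance $(\log M_\zeta)''(s)$. Since $X=U-\zeta/a$,
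$$(\log M_\zeta)''(s)\le a^2v\qquad\text{for all }s\in\mathbb R.$$
Consequently $|M_\zeta(z)|\le M_\zeta(\operatorname{Re}z)\le\exp\{C(1+|z|^2)\}$ for some $C$.

By Hadamard's factorization theorem [11], a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. Hence $\zeta$ and $\eta$ are Gaussian. They are non-degenerate because $\eta$ has a density. Finally, $N=V+\zeta$ has a Gaussian component.

**Part (c).** We use the Titchmarsh–Cartwright zero-counting theorem [11]. Suppose that the support of a nonzero finite measure has a bounded convex hull of length $L$. Then its Laplace transform has $(L/\pi+o(1))r$ zeros in $\{|z|\le r\}$ as $r\to\infty$, counted with multiplicity.

The independent summands $m(X)$ and $N$ of $Y$ are bounded. Let $[l_0,l_1]$ be the convex hull of the support of $N$. For $z\in\mathbb C$, define the complex measure $\rho_z(A)=\mathbb E[e^{zY}\mathbf 1_A(U)]$. Then
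$$(\rho_z*P_\eta)(B)=M_N(z)\,\mathbb E[e^{zm(X)}\mathbf 1_B(X)].$$
Convolution with $P_\eta$ is injective on finite complex measures, because Fourier transforms are continuous and that of $P_\eta$ is nonzero on a dense set. Apply this to the displayed identity and its derivatives in $z$. For every Borel set $A$, each zero of $M_N$ is then a zero of $z\mapsto\rho_z(A)$ of at least the same multiplicity. By the zero-counting theorem, whenever $\mathbb P(U\in A)>0$, the support of $Y$ given $U\in A$ has diameter at least $l_1-l_0$.

Let $m^+(u)$ and $m^-(u)$ be the essential supremum and infimum of $m(u+\eta)$. Since $l_0\le Y-m(U+\eta)\le l_1$ and $\eta\perp\!\!\!\perp(U,Y)$,
$$m^+(U)+l_0\le Y\le m^-(U)+l_1\quad\text{almost surely}.$$
Suppose that $m^-(U)<m^+(U)$ with positive probability. There are then rationals $c<c'$ such that $A=\{m^-\le c,\ m^+\ge c'\}$ has $\mathbb P(U\in A)>0$. Given $U\in A$, the target lies in $[c'+l_0,\,c+l_1]$, which is shorter than $l_1-l_0$. This contradiction shows that $m(X)=m^+(U)$ almost surely. □

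### A.2 Verification of the examples

*Example 1.* With $\ell$ the logistic density, the joint density is $p(x,y)=\ell(x)\ell(y-\sin x)$. The first two derivatives of $\log\ell$ and of the sine are bounded. Hence $|\partial_x^2p|\le Cp$ for some constant $C$. For $0<b<C^{-1/2}$, the function
$$\rho=p-b^2\partial_x^2p$$
is a positive density with the same $y$-marginal as $p$. Let $(U,Y)$ have density $\rho$, generated in the order $Y\to U$. Let $\eta$ be independent Laplace noise with characteristic function $(1+b^2u^2)^{-1}$. Taking Fourier transforms in $x$ shows that $(U+\eta,Y)$ has density $p$.

*Example 2.* Write $(Z_1,Z_2)=Q(\cos\Phi,\sin\Phi)$ in polar coordinates. Given $(Y,Q)$, the angle $\Phi-\Theta$ is uniform modulo $2\pi$. Thus
$$Z_1\cos\Theta+Z_2\sin\Theta=Q\cos(\Phi-\Theta)$$
is standard Gaussian and independent of $Y$. The pair $(Y,D)$ is jointly Gaussian, and $Y-D/3$ is independent of $D$ with variance $2/3$.

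For $\lambda\ne0$, the mechanism of $D$ is smooth and is nonlinear in each argument for some values of the others. Together with Gaussian noise, these are the conditions of [14, Corollary 31].

At $\lambda=0$ the model is linear Gaussian and faithful. Indeed, each root is correlated with $D$ given any other roots. Any two roots have negative partial correlation given $D$, with or without the third. As $\lambda\to0$, the joint densities converge pointwise, hence in total variation. Conditional independence is preserved under total-variation limits [10]. So, as in [2], the finitely many required dependences persist for small $\lambda$. □

### A.3 Proofs for Section 4

*Proof of Lemma 4.1.* Let $p$ be the density of $Z$. A change of variables gives
$$\mu(\omega)=\int_0^1\!\!\int\big\{w_0\,p(z)-w_+\,p(z-he)-w_-\,p(z+he)\big\}\,dz\,dh,$$
with all weights evaluated at $(z,h)$. The conditional law is $\kappa$-tame exactly when
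$$p(z)\le\kappa\sqrt{p(z-he)p(z+he)}\quad\text{for almost all }(z,h).$$
If this holds, the integrand is nonpositive by the arithmetic–geometric mean inequality and $\kappa^2w_0^2\le4w_+w_-$.

Suppose that it fails. For $a,b\ge0$, the infimum of $(\theta a+b/\theta)/2$ over rational $\theta>0$ is $\sqrt{ab}$. Hence, for some rational $\theta>0$, the integrable function
$$p(z)-\tfrac\kappa2\{\theta\,p(z-he)+\theta^{-1}p(z+he)\}$$
is positive on a set of positive measure. By Lebesgue's differentiation theorem, it has a positive integral over some box $E$. For small $c>0$, the triple $c\,\mathbf 1_E\cdot(1,\kappa\theta/2,\kappa/(2\theta))$ is a box certificate with positive mean score. □

*Proof of Theorem 4.2.* (a) Fix a topological order. For each $T$ containing descendants of $Y$, let $X_T$ be the last of them. Lemmas 2.2 and 4.1 give $\mu(\hat\omega_{X_T,T})\le0$. Conditionally on $\mathcal I_1$, Hoeffding's inequality for scores in $[-2,1]$ yields
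$$\mathbb P(\hat\mu_{X_T,T}>\tau)\le e^{-2n\tau^2/9}=\alpha2^{-d}.$$
With probability at least $1-\alpha$, none of these at most $2^d$ events occurs. The algorithm then cannot stop at a set containing a descendant.

For the second assertion, let $X_T$ be the last non-ancestor of $Y$ in $T$. It has no descendant in $T\cup\{Y\}$, so the same argument applies.

(b) If there are no parents, there is nothing to prove. Otherwise, let $X$ be a parent. By Theorem 3.1(a), its law given $(Y,\mathrm{PA}(Y)\setminus\{X\})$ is not tame, and hence not $\kappa$-tame. Lemma 4.1 supplies a box certificate on $(Y,\mathrm{PA}(Y))$ with positive mean score. Let $2\gamma$ be the smallest of these scores over the parents. Each certificate extends to every $T\supseteq\mathrm{PA}(Y)$, with the same score, by ignoring the additional coordinates.

On the learner's success event, $\hat\mu_{X,T}\le\tau$ requires a downward deviation of at least $\gamma/2$. By Hoeffding's inequality, this has probability at most $e^{-n\gamma^2/18}$. There are at most $d2^d$ relevant pairs. If no such deviation occurs, no parent can be the first parent deleted.

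(c) The score of a box certificate is a linear combination, with coefficients in $[-1,1]$, of three box indicators. They are evaluated at $(Z,H)$ and at its two shifts by $\pm He$. All sets $T$ are covered by boxes in $\mathbb R^{d+2}$, a class with VC dimension $2(d+2)$.

For a class of VC dimension $v$, all empirical probabilities lie within $C'\sqrt{\{v+\log(1/\beta)\}/n}$ of their expectations with probability at least $1-\beta$, where $C'$ is universal [4]. Apply this, with $\beta/(2d+1)$ in place of $\beta$, to the unshifted sample and to the $2d$ shifted samples. For $n$ as stated, every empirical box score on $\mathcal I_1$ is within $\gamma/3$ of its expectation, and $1/n\le\gamma/3$. The selected certificate therefore has $\mu\ge2\gamma-3(\gamma/3)=\gamma$. □
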